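# Exact Local Minimax Risk at Rate $n$ for the Index in a Single-Index Multiplicative Model with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Yang estimate the index of a single-index multiplicative model with a discontinuous link at rate $\sqrt n$. We show that the jumps permit rate $n$, and we find the best constant. The covariates have fixed dimension and a continuous positive density on a convex body. Let the error be independent of them, with any distribution, and let the link be any càdlàg function with at least one interior jump, possibly infinitely many. Then the local minimax mean squared error, multiplied by $n^2$, has a limit given by a Poisson experiment. For $\chi^2$-regular errors and jumps away from the ends of the index range, the limit is positive exactly when the fourth powers of the jump sizes are summable. For finitely many jumps and Hölder pieces, one estimator attains the limit without knowing the link, the number of jumps or the error law, and it yields asymptotically exact confidence intervals.

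**Keywords** Discontinuous link function, Local asymptotic minimaxity, Pitman estimator, Single-index multiplicative model

**2020 MR Subject Classification** 62G05, 62G08, 62G20

## 1 Introduction

Regression curves with abrupt changes arise in meteorology, finance and medicine. With one predictor, a jump can be located at rate $n$ (see [6]), and the curve can be smoothed without blurring it (see [7]). With several predictors and a positive response, a natural model is the single-index multiplicative model (SIMM for short)
$$Y=\exp\{g(\beta_0^{\mathrm T}X)\}\,\varepsilon. \tag{1.1}$$
Here $g$ is unknown, $\varepsilon>0$, and $\beta_0\in\mathbb R^p$ is a unit vector with positive first coordinate.

For smooth $g$, [15] studied (1.1) by the least product relative error (LPRE for short) criterion of [2]. Discontinuous links with additive errors were considered in [10, 14], and [18] allowed links of bounded variation when estimating a local index at nonparametric rates. Chen and Yang [3] treated (1.1) with finitely many jumps. Their Theorem 3.4 gives a $\sqrt n$ normal limit for the index estimator, and their Theorem 3.3 gives a normal limit for the link estimator. The covariance in their Theorem 3.4 involves $g'$ but not the jumps. Yet each jump marks a hyperplane with normal $\beta_0$, and so carries information about the index.

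The closest work on this information concerns threshold regression. For two linear regressions separated by one hyperplane, [13, 21] obtained rate $n$ and compound Poisson limits for least squares. Rates under heavy tails were derived in [16], and a smoothed posterior was studied in [17]. In such nonregular problems Bayes estimators are efficient, as shown in [12] and developed in [4, 9, 19]. For a scalar threshold between two linear regressions, Yu [20] constructed an empirical Bayes estimator that adapts to the error density. Our use of a posterior built from an estimated likelihood follows that idea, and the small training sample comes from [1].

In (1.1) the regimes are nonparametric, and the hyperplanes may be infinite in number, each with its own unknown position. We prove the following for fixed $p$ and a design with a continuous positive density on a convex body. In the first three results, take $\varepsilon$ independent of $X$.

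1. For every error law and every càdlàg link with an interior jump, we determine the exact local minimax risk for $\beta_0$ on the scale $n^{-2}$ (Theorem 3.2).
2. For finitely many jumps and Hölder pieces, a single estimator attains this risk. It has an explicit limit law and gives asymptotically exact intervals of length $O_p(n^{-1})$ (Theorems 3.1 and 3.2).
3. For $\chi^2$-regular errors and jumps away from the ends of the index range, the minimax constant is positive if and only if the jump sizes satisfy $\sum_j d_j^4<\infty$ (Theorem 3.3).
4. For finitely many jumps, twice continuously differentiable pieces and LPRE moment conditions, the link estimator has the same limit law as if the index and jump points were known. This holds at distances $\gg n^{-1}$ from the jumps (Theorem 3.4).

The index results need no derivative of $g$. The first two also need no moment or density of $\varepsilon$. On the other hand, our design condition asks for a joint density of $X$, which [3] does not, and the error may depend on $X$ only through the index.

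Section 2 defines the estimators, and Section 3 contains the theorems and proofs. Section 4 gives examples, and Section 5 discusses what remains open.

## 2 Estimation Procedures

### 2.1 Preliminaries

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Put $U=\beta_0^{\mathrm T}X$ and $V=Y/(1+Y)$. For laws on $[0,1]$ we use the Wasserstein distance
$$W(Q,Q')=\int_0^1|Q[0,v]-Q'[0,v]|\,dv .$$
It equals the supremum of $|Q\phi-Q'\phi|$ over 1-Lipschitz $\phi$, where $Q\phi=\int\phi\,dQ$. For an integer $J$, let $\phi_l(v)=(1-|Jv-l|)_+$, $0\le l\le J$. These functions sum to one on $[0,1]$.

### 2.2 Estimation of the index, the jump points and the link

**Step 0** Reserve the first $m$ observations as a training sample. For $\mathcal A\subset\mathbb R^p$, let $\widehat Q(\mathcal A)$ be the empirical law of the $V_i$ with $i\le m$ and $X_i\in\mathcal A$. If there are none, use any fixed law.

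**Step 1** Flag a training point $X_i$ if some training point $X_{i'}$ satisfies
$$|X_i-X_{i'}|\le 8b,\qquad W\{\widehat Q(B(X_i,b)),\widehat Q(B(X_{i'},b))\}>\lambda ,$$
where $B(x,b)$ is the closed ball of radius $b$ about $x$.

**Step 2** Cover the flagged points by the smallest possible number $\hat s$ of parallel slabs $\{|\tilde\beta^{\mathrm T}x-\tilde t_j|\le 9b\}$. Here $|\tilde\beta|=1$, $\tilde\beta_1\ge0$ and $\tilde t_1<\dots<\tilde t_{\hat s}$. Any measurable choice of $\tilde\theta=(\tilde\beta,\tilde t)$ will do. If $\hat s=0$, stop and take for $\hat\beta$ any unit-vector estimator, such as that of [15].

**Step 3** Let $\mathcal A_j^\pm=\{x:\rho\le\pm(\tilde\beta^{\mathrm T}x-\tilde t_j)\le2\rho\}$, and put
$$\hat p_{jl}^\pm=J^{-2}+\widehat Q(\mathcal A_j^\pm)\phi_l,\qquad
\widehat R_j(v)=\sum_{l=0}^J\phi_l(v)\frac{\hat p_{jl}^+}{\hat p_{jl}^++\hat p_{jl}^-}.$$

**Step 4** On $\widehat\Theta=\{\theta=(\beta,t)\in S^{p-1}\times\mathbb R^{\hat s}:|\theta-\tilde\theta|\le\rho\}$, define
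$$\mathcal L(\theta)=\prod_{j\le\hat s}\prod_{i>m}\widehat R_j(V_i)^{I\{\beta^{\mathrm T}X_i\ge t_j\}}\{1-\widehat R_j(V_i)\}^{I\{\beta^{\mathrm T}X_i<t_j\}} .$$
Let $\widehat\Pi$ be the probability measure with density proportional to $\mathcal L$ with respect to surface measure. Set
$$\hat\theta=(\hat\beta,\hat t)=\int\theta\,d\widehat\Pi .$$
The level $1-\kappa$ interval for $a^{\mathrm T}\theta$ runs between its $\kappa/2$ and $1-\kappa/2$ quantiles under $\widehat\Pi$.

**Step 5** Put $\widehat U_i=\hat\beta^{\mathrm T}X_i$, $\hat t_0=-\infty$ and $\hat t_{\hat s+1}=\infty$. For $u\in[\hat t_j,\hat t_{j+1})$, let $\hat g(u)$ be the value of $a_0$ at the minimum over $(a_0,a_1)$ of
$$\sum_{i:\ \hat t_j\le\widehat U_i<\hat t_{j+1}}\Big\{Y_ie^{-a_0-a_1(\widehat U_i-u)}+Y_i^{-1}e^{a_0+a_1(\widehat U_i-u)}\Big\}K\Big(\frac{\widehat U_i-u}{h}\Big). \tag{2.1}$$

### 2.3 Selection of parameters

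Throughout,
$$m=\lfloor n/\log n\rfloor,\qquad b=n^{-1/(6p)},\qquad \rho=b\log n .$$
The *default tuning* is $\lambda=1/\log n$ and $J=\lceil\log n\rceil$. For general càdlàg links we also use fixed $\lambda$ and $J$, and then write $\hat\beta_{\lambda,J}$. The kernel $K$ and bandwidth $h$ enter only Step 5.

## 3 Asymptotic Properties

We use the following conditions.

(C1) The dimension $p\ge2$ is fixed. The density $f$ of $X$ is continuous and positive on a compact convex set $\mathcal X$ with nonempty interior, and zero elsewhere. Write $\mathbb U=\beta_0^{\mathrm T}\mathcal X$.

(C2) The law of $V$ given $X$ is $Q_U$. The map $u\mapsto Q_u$ is càdlàg for $W$, that is, right continuous with left limits, and is extended by constants outside $\mathbb U$. It has at least one jump, and all its jumps lie in the interior of $\mathbb U$.

(C3) There are finitely many jumps, and between them $u\mapsto Q_u$ is Hölder continuous of some order $\alpha\in(0,1]$.

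**Remark 3.1** Let $\varepsilon$ be independent of $X$, with any law. Then $V$ is a Lipschitz function of $(g(U),\varepsilon/(1+\varepsilon))$ when $g$ is bounded. Also, no law on $\mathbb R$ is invariant under a nonzero translation, so $Q$ and $g$ have the same jump points. Hence (C2) holds for every càdlàg $g$ with an interior jump, and (C3) holds if $g$ has finitely many jumps and Hölder pieces. The conditions also allow errors whose law depends on $U$.

The letters $c,C$ denote positive constants that may change from line to line. At a jump point $u_j$, write $Q_j^-=Q_{u_j-}$ and $Q_j^+=Q_{u_j}$, with densities $q_j^\pm$ relative to $Q_j^++Q_j^-$. Put
$$\Delta_j=W(Q_j^-,Q_j^+),\qquad H_j^2=1-\int\sqrt{dQ_j^+dQ_j^-},\qquad S_j=\mathcal X\cap\{y:\beta_0^{\mathrm T}y=u_j\}.$$
Integrals over $S_j$ are with respect to surface measure.

We next define the limit experiment for a finite nonempty set $\mathcal J=\{u_1<\dots<u_s\}$ of jump points. Its parameter is $w=(\gamma,\tau)\in\mathbb T=\beta_0^\perp\times\mathbb R^s$. The observation $\mathcal N$ consists of $s$ independent marked Poisson processes. The $j$th has points $(z,y)\in\mathbb R\times S_j$ with intensity $f(y)\,dz\,dy$. The mark $v$ of a point has law $Q_j^+$ if $z+\gamma^{\mathrm T}y\ge\tau_j$, and law $Q_j^-$ otherwise. Denote the law of $\mathcal N$ by $\mathbb P_w$.

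The likelihood ratio of $w$ to $0$ is the finite product
$$Z(w)=\prod_{j}\ \prod_{0\le z<\tau_j-\gamma^{\mathrm T}y}\frac{q_j^-(v)}{q_j^+(v)}\ \prod_{\tau_j-\gamma^{\mathrm T}y\le z<0}\frac{q_j^+(v)}{q_j^-(v)} . \tag{3.1}$$
Let $\pi$ be the likelihood normalized to a density on $\mathbb T$, so that $\pi=Z/\int Z$ under $\mathbb P_0$. Define the Pitman estimator and the second moment of its $\gamma$-component by
$$\xi=(\xi^\gamma,\xi^\tau)=\int w\,\pi(w)\,dw,\qquad \Gamma_{\mathcal J}=\mathbb E_0\,\xi^\gamma(\xi^\gamma)^{\mathrm T}.$$

The shear $\Phi_w:(z,y,v)\mapsto(z+\tau_j-\gamma^{\mathrm T}y,y,v)$ carries $\mathbb P_{w'}$ to $\mathbb P_{w'+w}$ and translates $\pi$ by $w$. An estimator $\zeta$ of $\gamma$ is *equivariant* if $\zeta(\Phi_w\mathcal N)=\zeta(\mathcal N)+\gamma$.

We need three lemmas. The first adapts the posterior tail estimate of [12, Chapter I].

**Lemma 3.1** *Let $\Omega\subset\mathbb R^D$ be a Borel set containing the unit ball. Let $Z\ge0$ be a jointly measurable random field on $\Omega$ with $Z(0)=1$. Suppose that*
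$$EZ^{1/2}(w)\le e^{-c_0|w|},\qquad E|Z(w)-Z(w')|\le C_0|w-w'|^{1/2}e^{c_0|w|/(4D)}$$
*for $w,w'\in\Omega$ with $|w-w'|\le1$. Then $0<\int Z<\infty$ almost surely, and*
$$E\Big(\int_{|w|>M}Z\Big)^{1/2}+E\frac{\int_{|w|>M}Z}{\int Z}\le Ce^{-cM},$$
*where $c,C$ depend only on $c_0,C_0,D$.*

**Proof** Split $\Omega\cap\{l\le|w|<l+1\}$ into at most $C(l+1)^Dt^{-D}$ cells of diameter at most $t=e^{-c_0l/D}$. On each cell, compare $Z$ with its value at one point. By subadditivity of the square root and Jensen's inequality, the expected square root of the integral over this shell is at most
$$C(l+1)^D\{t^{-D/2}e^{-c_0l}+t^{1/4}e^{c_0l/(8D)}\}\le Ce^{-cl}.$$
Summing over $l$ bounds the first term and shows that $\int Z<\infty$.

For $t\le1$, Markov's inequality shows that the average of $Z$ on $\{|w|\le t\}$ is below $1/2$ with probability at most $Ct^{1/2}$. Hence $\int Z>0$, and the second term is at most $Ct^{1/2}+Ct^{-D/2}e^{-cM}$. Take $t=e^{-cM/D}$. ∎

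The second lemma applies the classical argument for minimaxity of Pitman estimators (see [8]).

**Lemma 3.2** *Under* (C1)–(C2), *the following hold.*

(i) *The field* (3.1) *satisfies Lemma* 3.1. *If $\mathcal J=\{u_j\}$, then $\mathbb E_0|\xi|^2\le CH_j^{-4}$, with $C$ uniform over $u_j$ in a compact subset of the interior of $\mathbb U$.*

(ii) *For every measurable $G\ge0$,*
$$\mathbb E_0G(\mathcal N)=\mathbb E_0\int G(\Phi_{-w}\mathcal N)\pi(w)\,dw. \tag{3.2}$$

(iii) *We have $\mathbb E_0\xi=0$, and $\Gamma_{\mathcal J}$ is positive definite on $\beta_0^\perp$. Every square-integrable equivariant $\zeta$ satisfies $\mathbb E_0\zeta\zeta^{\mathrm T}\ge\Gamma_{\mathcal J}$.*

(iv) *For a matrix $A$, let $r(L,M)$ be the Bayes risk for the loss $\min\{|A(\zeta-\gamma)|^2,L\}$ and the uniform prior on $\{|w|\le M\}$. Then*
$$\lim_{L\to\infty}\lim_{M\to\infty}r(L,M)=\operatorname{tr}(A\Gamma_{\mathcal J}A^{\mathrm T}).$$

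**Proof** (i) Put $\|w\|_j=\int_{S_j}|\tau_j-\gamma^{\mathrm T}y|f(y)\,dy$. The section $S_j$ contains a $(p-1)$-dimensional disc, so $\|w\|_j\asymp|(\gamma,\tau_j)|$. The constants are uniform on compact subsets of the interior of $\mathbb U$.

By the Poisson product formula, the Hellinger affinity of $\mathbb P_w$ and $\mathbb P_{w'}$ is
$$\exp\Big(-\sum_jH_j^2\|w-w'\|_j\Big). \tag{3.3}$$
With $w'=0$, this is $\mathbb E_0Z^{1/2}(w)$. Moreover,
$$\mathbb E_0|Z(w)-Z(w')|\le\|\mathbb P_w-\mathbb P_{w'}\|_1\le C\Big(\sum_jH_j^2\|w-w'\|_j\Big)^{1/2}.$$
Thus Lemma 3.1 applies. For one jump it applies to $Z(\cdot/H_j^2)$ with uniform constants, which gives the moment bound.

(ii) Draw $k$ uniformly from $\{|k|\le M\}$, and draw $\mathcal N$ from $\mathbb P_k$. The posterior $\pi_M$ is $\pi$ conditioned on this ball. Hence
$$E\|\pi_M-\pi\|_1\le2P(|k|>M-\sqrt M)+2\mathbb E_0\pi(|w|>\sqrt M)\to0. \tag{3.4}$$
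For bounded $G$, Bayes' formula gives
$$\mathbb E_0G(\mathcal N)=EG(\Phi_{-k}\mathcal N)=E\int G(\Phi_{-w}\mathcal N)\pi_M(w)\,dw .$$
By (3.4), replacing $\pi_M$ by $\pi$ changes this by $o(1)$. The resulting integral is shear invariant, so its expectation may be taken under $\mathbb P_0$. Monotone convergence extends (3.2) to all $G\ge0$.

(iii) Apply (3.2) to the positive and negative parts of the coordinates of $\xi$. This gives $\mathbb E_0\xi=\mathbb E_0\int(\xi-w)\pi=0$. Similarly,
$$\mathbb E_0(a^{\mathrm T}\zeta)^2=\mathbb E_0\int\{a^{\mathrm T}(\zeta-\gamma)\}^2\pi\ge\mathbb E_0\operatorname{Var}_\pi(a^{\mathrm T}\gamma),$$
with equality for $\zeta=\xi^\gamma$. The last expression is positive for $0\ne a\in\beta_0^\perp$, because $\pi$ is a density.

(iv) By (3.4) and shear invariance,
$$\lim_{M\to\infty} r(L,M)=\mathbb E_0\inf_a\int\min\{|A(a-\gamma)|^2,L\}\pi .$$
As $L\to\infty$, the values $Aa$ at near-minimizers stay bounded, since $\pi$ has a finite second moment. By Fatou's lemma, the infimum increases to $\int|A(\xi^\gamma-\gamma)|^2\pi$. Now use monotone convergence and (iii). ∎

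By (iii), $\Gamma_{\mathcal J}$ decreases when $\mathcal J$ is enlarged. We can therefore define
$$\Gamma=\lim\Gamma_{\mathcal J}\quad\text{as $\mathcal J$ increases to the set of all jump points}. \tag{3.5}$$

To obtain uniform results, we let the sampling law $P_n$ vary with $n$. Under $P_n$, the covariate has density $f$ and $V$ has conditional law $Q^n_{\beta_n^{\mathrm T}X}$, where $|\beta_n|=1$. We assume that, for some increasing homeomorphisms $\psi_n$ of $\mathbb R$ and some $\delta_n\to0$,
$$|\beta_n-\beta_0|\le\delta_n,\qquad \sup_u|\psi_n(u)-u|\le\delta_n,\qquad \sup_uW(Q^n_{\psi_n(u)},Q_u)\le\delta_n . \tag{3.6}$$
A fixed law is the case $\delta_n=0$. Given $\mathcal J$, put $u_{nj}=\psi_n(u_j)$ and $\theta_n=(\beta_n,u_{n1},\dots,u_{ns})$. Also put
$$\omega(t)=\max_{j\le s,\,\pm}\ \sup_{0<t'\le t}W(Q_{u_j\pm t'},Q_j^\pm),\qquad e_n=\delta_n+\omega(\sqrt\rho+2\delta_n)+n^{-1/6}.$$
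We consider two regimes.

(A) The threshold $\lambda>0$ is fixed and differs from every $\Delta_j$. The set $\mathcal J$ of jumps with $\Delta_j>\lambda$, which is finite, is nonempty. Also, $J\to\infty$ and $J^3e_n\to0$.

(B) Condition (C3) holds, $\mathcal J$ contains all jumps, the tuning is the default one, and $\delta_n=O(e^{-\sqrt{\log n}})$.

Note that $J^3e_n\to0$ in (B) as well.

**Lemma 3.3** *Assume* (C1)–(C2), (3.6), *and* (A) *or* (B). *There are training-sample events $\mathcal G_n$, with $P_n(\mathcal G_n^c)\le e^{-n^{1/4}}$ for large $n$, on which the following hold uniformly.*

(i) *For large $n$, $\hat s=s$ and $|\tilde\theta-\theta_n|\le Cb$.*

(ii) *Hold the training sample fixed, and let $V$ have any law $Q$ with $W(Q,Q_j^-)\le e_n$. Then $\widehat\Lambda=\widehat R_j(V)/\{1-\widehat R_j(V)\}$ converges in distribution to the law of $q_j^+/q_j^-$ under $Q_j^-$, and*
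$$E\widehat\Lambda\le1+o(1),\qquad E\widehat\Lambda^{1/2}\to1-H_j^2 .$$
*The same holds with the signs interchanged and $\widehat\Lambda$ inverted.*

**Proof** Let $\mathcal G_n$ be the event that the training frequency of every set $\mathcal A\times[0,v]$, with $\mathcal A$ a ball or a slab, is within $n^{-1/3}$ of its probability. These sets form a Vapnik–Chervonenkis class. By [5, Theorem 12.5], the supremum deviation exceeds $t$ with probability at most $8(m+1)^Ce^{-mt^2/32}$. This gives the bound on $P_n(\mathcal G_n^c)$.

By convexity, every ball of radius $b$ centered in $\mathcal X$ has probability at least $cb^p=cn^{-1/6}$. On $\mathcal G_n$, for any ball or slab $\mathcal A$ with at least this probability, $\widehat Q(\mathcal A)$ is within $W$-distance $Cn^{-1/6}$ of the law of $V$ given $X\in\mathcal A$.

(i) Consider the oscillation of $Q_u$ on intervals of length $t$ that avoid $\mathcal J$. By compactness and the càdlàg property, its upper limit as $t\to0$ is at most the largest $\Delta_j$ outside $\mathcal J$. In (A) this is below $\lambda$. In (B) the oscillation is $O(t^\alpha)$. Take $t=18b+2\delta_n$ and use (3.6). In both regimes, for large $n$, every flagged point lies within $9b$ of a plane $\{\beta_n^{\mathrm T}x=u_{nj}\}$. Therefore $\hat s\le s$.

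Each of these planes contains a $(p-1)$-disc of fixed radius $r_0$ whose $r_0$-neighborhood lies in $\mathcal X$. For $y$ in this disc, each of the balls $B(y\pm3b\beta_n,b)$ contains a training point. These two points are at most $8b$ apart, and the balls of radius $b$ about them lie on opposite sides of the plane. Their statistic in Step 1 is $\Delta_j+o(1)>\lambda$. So there is a flagged point within $4b$ of $y$.

It follows that the projection of the disc on $\tilde\beta$ is covered by the intervals $[\tilde t_l-13b,\tilde t_l+13b]$. Thus
$$2r_0\sin\angle(\tilde\beta,\beta_n)\le26sb,$$
and the sign convention gives $|\tilde\beta-\beta_n|\le Cb$. Each $u_{nj}$ is then within $Cb$ of some $\tilde t_l$. Since the $u_{nj}$ are separated and $\hat s\le s$, part (i) follows.

(ii) Drop the subscript $j$. Since $b=o(\rho)$, the sets $\mathcal A^\pm\cap\mathcal X$ lie on the correct sides of the plane and within $C\rho$ of it. They have probability at least $c\rho$. Hence $W\{\widehat Q(\mathcal A^\pm),Q^\pm\}\le Ce_n$. Each $\phi_l$ is $J$-Lipschitz, so for large $n$,
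$$0\le\hat p_l^\pm-Q'\phi_l\le2J^{-2}\quad\text{whenever } W(Q',Q^\pm)\le e_n. \tag{3.7}$$
Convexity of $r\mapsto r/(1-r)$ now gives
$$E\widehat\Lambda\le\sum_l(Q\phi_l)\,\hat p_l^+/\hat p_l^-\le\sum_l\hat p_l^+=1+(J+1)J^{-2}.$$

Let $\mu=Q^++Q^-$ and $r_l=Q^+\phi_l/\mu\phi_l$, omitting indices with $\mu\phi_l=0$. For $r\in L^1(\mu)$, consider
$$\sum_l\int\phi_l\,\big|r-\mu(r\phi_l)/\mu\phi_l\big|\,d\mu .$$
This seminorm is at most $2\|r\|_{L^1(\mu)}$, and it tends to zero for continuous $r$. It therefore tends to zero for $r=q^+$. By (3.7),
$$(\mu\phi_l)\Big|\frac{\hat p_l^+}{\hat p_l^++\hat p_l^-}-r_l\Big|\le2J^{-2}.$$
Summing over $l$, we obtain $\widehat R\to q^+$ in $L^1(\mu)$.

The function $\widehat R$ is $J$-Lipschitz and $Je_n\to0$. So $\widehat R(V)$ has the same limit law under $Q$ as under $Q^-$. Since $q^+=1-q^-<1$ almost surely under $Q^-$, the limit law of $\widehat\Lambda$ follows. The bound on $E\widehat\Lambda$ makes $\widehat\Lambda^{1/2}$ uniformly integrable, which gives the limit of its mean. The other sign is symmetric. ∎

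**Theorem 3.1** *Assume* (C1)–(C2), (3.6), *and* (A) *or* (B). *Under $P_n$, we have $\hat s=s$ with probability tending to one, and*
$$n(\hat\theta-\theta_n)\xrightarrow{d}\xi .$$
*All moments of $n(\hat\beta-\beta_n)$ converge to those of $\xi^\gamma$. For every $a\in\mathbb R^{p+s}$ not orthogonal to $\mathbb T$, the interval of Step* 4 *has length $O_p(n^{-1})$ and covers $a^{\mathrm T}\theta_n$ with probability tending to $1-\kappa$.*

**Proof** Since $|n(\hat\beta-\beta_n)|\le2n$, the event $\mathcal G_n^c$ is negligible for all assertions. We condition on an arbitrary sequence of training samples in $\mathcal G_n$.

*Local coordinates.* Choose rotations $O_n\to I$ with $O_n\beta_0=\beta_n$, and set
$$\theta_n(w)=\frac{\theta_n+(O_n\gamma,\tau)/n}{(1+|\gamma|^2/n^2)^{1/2}},\qquad\Omega_n=\{w\in\mathbb T:\theta_n(w)\in\widehat\Theta\}.$$
By Lemma 3.3(i), $\Omega_n$ lies between the centered balls of radii $n\rho/2$ and $2n\rho$. Uniformly on $\Omega_n$, the Jacobian is $n^{-(p+s-1)}\{1+o(1)\}$ and
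$$n\{\theta_n(w)-\theta_n\}=w+o(1)|w|. \tag{3.8}$$
Put $Z_n(w)=\mathcal L(\theta_n(w))/\mathcal L(\theta_n)$ on $\Omega_n$ and $Z_n=0$ elsewhere. Let $\pi_n=Z_n/\int Z_n$.

Near the $j$th plane, write
$$x=O_n\{y+(u_{nj}-u_j+z/n)\beta_0\},\qquad\beta_0^{\mathrm T}y=u_j .$$
Then $dx=n^{-1}dz\,dy$. The point $x$ is on the upper side of the $j$th plane of $\theta_n(w)$ exactly when $z+\gamma^{\mathrm T}y\ge\tau_j$. Hence $Z_n$ has the form (3.1), with the ratios replaced by the variables $\widehat\Lambda$ of Lemma 3.3(ii).

*Tails.* Let $\mathcal E(w)\subset\mathcal X$ be the set of points classified differently by $\theta_n(w)$ and $\theta_n$. For $w\in\Omega_n$, it lies within $C\rho$ of the planes. So its $s$ parts are disjoint, and Lemma 3.3(ii) applies at each of its points. Integration over $z$ gives
$$c|w|\le nP\{X\in\mathcal E(w)\}\le C|w|,\qquad nP\{X\in\mathcal E(w)\triangle\mathcal E(w')\}\le C|w-w'| .$$
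The lower bound uses the discs from the proof of Lemma 3.3.

By independence, $EZ_n^{1/2}(w)\le(1-c|w|/n)^{n-m}\le e^{-c_0|w|}$. Also,
$$|Z_n(w)-Z_n(w')|\le\{Z_n(w)+Z_n(w')\}\sum_{i>m}I\{X_i\in\mathcal E(w)\triangle\mathcal E(w')\}.$$
For $|w-w'|\le1$, the right side has mean at most $C|w-w'|e^{o(1)|w|}$, because $E\widehat\Lambda\le1+o(1)$. Lemma 3.1 gives, for large $n$,
$$E\Big(\int_{|w|>M}Z_n\Big)^{1/2}+E\pi_n(|w|>M)\le Ce^{-cM}. \tag{3.9}$$

*Convergence.* On $\{|w|\le M\}$, only observations with $|z|\le M'$ matter, for a fixed $M'$. Consider the point process of their values $(j,z,y,\widehat\Lambda)$. Each plane meets the interior of the convex set $\mathcal X$, so $f(x)\to f(y)$ for almost every $y$. By Lemma 3.3(ii) and dominated convergence, the mean measure converges weakly to that of the corresponding Poisson points and ratios in (3.1).

The number of points is binomial, and given this number the points are independent and identically distributed. By Skorokhod's representation, we may suppose that the number is eventually equal to its Poisson limit and that the points converge. Then $Z_n(w)\to Z(w)$ boundedly on the ball, outside finitely many hyperplanes. Combining this with (3.9) and Lemma 3.2(i), we get
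$$\pi_n\xrightarrow{d}\pi\quad\text{in }L^1(\mathbb T). \tag{3.10}$$

By (3.8), $n(\hat\theta-\theta_n)=\int w\pi_n+o(1)\int|w|\pi_n$. The limit law follows from (3.9)–(3.10). Jensen's inequality and (3.9) bound all moments, so the moments converge. The bound (3.9) also gives the length of the interval.

*Coverage.* By (3.8), the sets $\{a^{\mathrm T}\theta_n(w)\le a^{\mathrm T}\theta_n\}$ and $\{a^{\mathrm T}w\le0\}$ differ within cones that shrink to a hyperplane. Hence (3.10) gives
$$\widehat\Pi(a^{\mathrm T}\theta\le a^{\mathrm T}\theta_n)\xrightarrow{d}\pi(a^{\mathrm T}w\le0).$$
Apply (3.2) to $G=I\{\pi(a^{\mathrm T}w\le0)\le t\}$, $0<t<1$. The inner integral equals $t$ by the probability integral transform. So the limit is uniform on $(0,1)$, which proves the coverage statement. ∎

We now come to the main result. Suppose that $\varepsilon$ is independent of $X$. Let $\mathcal U_\delta$ consist of the models (1.1) with design density $f$ whose index $\beta$, càdlàg link $g^*$ and independent error $\varepsilon^*$ satisfy the following:

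- $|\beta-\beta_0|\le\delta$;
- the laws of $\varepsilon^*/(1+\varepsilon^*)$ and $\varepsilon/(1+\varepsilon)$ are within $W$-distance $\delta$;
- $\sup_u|\psi(u)-u|\le\delta$ and $\sup_u|g^*(\psi(u))-g(u)|\le\delta$ for some increasing homeomorphism $\psi$ of $\mathbb R$.

Thus the link ranges over a Skorokhod neighborhood. For a fixed matrix $A$ and an estimator $T$, define
$$\mathcal R_n(T,\delta)=\sup_{\mathcal U_\delta}n^2E|A(T-\beta)|^2,\qquad\mathcal R_n(\delta)=\inf_T\mathcal R_n(T,\delta).$$

**Theorem 3.2** *Assume* (C1). *Let $\varepsilon$ be independent of $X$, with any law. Let $g$ be càdlàg with at least one jump in the interior of $\mathbb U$, and let $\Gamma$ be given by* (3.5).

(i) *We have*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)=\operatorname{tr}(A\Gamma A^{\mathrm T}).$$
*Moreover, with $\lambda$ avoiding the countable set $\{\Delta_j\}$,*
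$$\lim_{\lambda\downarrow0}\lim_{J\to\infty}\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\hat\beta_{\lambda,J},\delta)=\operatorname{tr}(A\Gamma A^{\mathrm T}).$$

(ii) *Suppose also that $g$ has finitely many jumps and Hölder pieces. For the default tuning and $\delta_n=e^{-\sqrt{\log n}}$,*
$$\lim_{n\to\infty}\mathcal R_n(\hat\beta,\delta_n)=\lim_{n\to\infty}\mathcal R_n(\delta_n)=\operatorname{tr}(A\Gamma A^{\mathrm T}).$$
*In this case $\Gamma$ is positive definite on $\beta_0^\perp$.*

**Proof** *Upper bounds.* By Remark 3.1, the members of $\mathcal U_\delta$ satisfy (3.6) with $C\delta$ in place of $\delta_n$. Theorem 3.1 in regime (B) therefore gives the limit of $\mathcal R_n(\hat\beta,\delta_n)$.

For (i), fix a small admissible $\lambda$ and let $\mathcal J$ be as in (A). We claim that
$$\lim_{J\to\infty}\lim_{\delta\downarrow0}\limsup_n\sup_{\mathcal U_\delta}\big|n^2E|A(\hat\beta_{\lambda,J}-\beta)|^2-\operatorname{tr}(A\Gamma_{\mathcal J}A^{\mathrm T})\big|=0 .$$
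Otherwise there are $J_l\to\infty$ for which the supremum exceeds a fixed positive number, for every $\delta$ and infinitely many $n$. Choose $\delta_l$ small and then such an $n_l$ large, so that $J_l^3e_{n_l}\to0$. This contradicts Theorem 3.1 in regime (A), applied along $n_l$. The claim follows, and we let $\lambda\downarrow0$.

*Lower bounds.* Fix $\delta$. Let $\mathcal J$ be a finite nonempty set of jumps that contains all those of $g$ with size exceeding $\delta/4$. Linear interpolation on a fine grid gives a link $g^\circ$ with $\sup|g^\circ-g|\le\delta/2$. It has the one-sided limits of $g$ on $\mathcal J$, and its pieces $g_0^\circ,\dots,g_s^\circ$ between these points are Lipschitz, with constant $L_\delta$ say. Extend the pieces by constants. Let $\varepsilon^\circ=\varepsilon e^{\delta N}$, where $N$ is an independent standard normal variable.

For $|w|\le M$, write $\theta_n(w)=(\beta,t)$, using the chart above centered at $(\beta_0,u_1,\dots,u_s)$ with $O_n=I$. Consider the model with index $\beta$, error $\varepsilon^\circ$, and link equal to $g_j^\circ$ on $[t_j,t_{j+1})$. It belongs to $\mathcal U_\delta$ for large $n$. For a fixed $M'$, all its jump planes meet $\mathcal X$ inside the windows $\{n|\beta_0^{\mathrm T}x-u_j|\le M'\}$.

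We modify the value of the link at $x$ as follows. Outside the windows, use $g^\circ(\beta_0^{\mathrm T}x)$. In window $j$, use $g(u_j)$ if $\beta^{\mathrm T}x\ge t_j$, and $g(u_j-)$ otherwise. The change is $O(L_\delta/n)$. Given $X$ and $\varepsilon$, the variable $\log Y$ is normal with variance $\delta^2$. So the Kullback–Leibler divergence between the original and modified samples is
$$O\{L_\delta^2/(n\delta^2)\}\to0, \tag{3.11}$$
uniformly in $|w|\le M$.

In the modified experiment, the observations in the windows are sufficient for $w$. The mean measure of their positions $(z,y)$ converges in $L^1$, so the positions converge in total variation to the Poisson processes of the limit experiment. Given the positions, the responses are distributed as $v/(1-v)$ under $\mathbb P_w$, multiplied by independent factors $e^{\delta N}$.

Thus the sample can be simulated from $\mathcal N$, without knowing $w$, up to a total variation error that vanishes uniformly in $|w|\le M$. Since $n(\beta-\beta_0)=\gamma+O(n^{-1})$ and the truncated loss is bounded and Lipschitz, we obtain $\liminf_n\mathcal R_n(\delta)\ge r(L,M)$. Lemma 3.2(iv) yields
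$$\liminf_n\mathcal R_n(\delta)\ge\operatorname{tr}(A\Gamma_{\mathcal J}A^{\mathrm T})\ge\operatorname{tr}(A\Gamma A^{\mathrm T}).$$

For (ii), let $\mathcal J$ contain all jumps and put $\delta=\delta_n$. We may take $L_\delta=O(\delta^{-1/\alpha})$. Then $L_\delta/\delta=n^{o(1)}$, so (3.11) and the rest of the argument remain valid. Positive definiteness is Lemma 3.2(iii). ∎

**Remark 3.2** Under the assumptions of Theorem 3.2, any estimator with a nondegenerate $\sqrt n$ limit, such as the one in [3, Theorem 3.4], has asymptotic efficiency zero. A jump is necessary for a finite minimax constant. If $g$ is continuous, the modified experiment above, with $\mathcal J$ empty, does not depend on $w$. Then $\mathcal R_n(\delta)\to\infty$ for $A=I$.

We next determine the size of $\Gamma$. Enumerate all jump points in any order, and put $d_j=g(u_j)-g(u_j-)$. Let $\chi_j^2$ be the larger of the two $\chi^2$ divergences between $Q_j^+$ and $Q_j^-$. Call an error $\chi^2$-*regular* if both $\chi^2$ divergences between the laws of $\log\varepsilon$ and $d+\log\varepsilon$ are $O(d^2)$ as $d\to0$.

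**Theorem 3.3** *Assume* (C1)–(C2), *with all jumps in a compact subinterval of the interior of $\mathbb U$. For every unit vector $a\in\beta_0^\perp$,*
$$\frac{c}{\sum_j\chi_j^4}\le a^{\mathrm T}\Gamma a\le\frac{C}{\sum_jH_j^4}. \tag{3.12}$$
*Here $1/\infty=0$, and $c,C$ depend only on $f$, $\beta_0$ and the subinterval. If, in addition, $\varepsilon$ is independent of $X$ and $\chi^2$-regular, then $\Gamma$ is positive definite on $\beta_0^\perp$ when $\sum_jd_j^4<\infty$, and $\Gamma=0$ otherwise.*

**Proof** Fix a finite $\mathcal J$. The Pitman estimators of $\gamma$ based on the individual jumps are independent, centered and equivariant. Their average with weights proportional to $H_j^4$ is equivariant. By Lemma 3.2(i), its second moment is at most $C/\sum_{\mathcal J}H_j^4$. Lemma 3.2(iii) gives the upper bound.

For the lower bound we average over the jump positions. Fix $j$ with $\chi_j^2<\infty$. Put $\kappa_j=\chi_j^2\int_{S_j}f$, and let $\bar y_j$ be the $f$-weighted mean of $S_j$. Let $\bar{\mathbb P}_{j,\gamma}$ be the law of the $j$th process when $\tau_j=t+\gamma^{\mathrm T}\bar y_j$ and $t$ is uniform on $[0,1/\kappa_j]$. The boundary between the two mark laws is then $z=t+\eta(y)$, where $\eta(y)=\gamma^{\mathrm T}(\bar y_j-y)$. Note that
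$$\int_{S_j}\eta f=0,\qquad|\eta|\le\varrho:=|\gamma|\operatorname{diam}\mathcal X .$$
We show that, if $\kappa_j\varrho\le1$,
$$\chi^2(\bar{\mathbb P}_{j,\gamma}\,\|\,\bar{\mathbb P}_{j,0})\le C\kappa_j^2\varrho^2 . \tag{3.13}$$

Restrict the process to a bounded window containing all these boundaries, and let $\ell_b$ be its density for boundary $b(\cdot)$. Conditioning on the positions and using the Poisson product formula, we find
$$\Psi(b_1,b_2,b_3):=\int\frac{\ell_{b_1}\ell_{b_2}}{\ell_{b_3}}=\exp\int_{S_j}\big\{\chi_-^2(b_1\wedge b_2-b_3)_++\chi_+^2(b_3-b_1\vee b_2)_+\big\}f ,$$
where $\chi_\pm^2=\chi^2(Q_j^\pm\|Q_j^\mp)$. By Jensen's inequality, $1/E_t\ell_t\le E_t(1/\ell_t)$. Hence the left side of (3.13) is at most the mean of
$$\Psi(t_1+\eta,t_2+\eta,t_3)-\Psi(t_1+\eta,t_2,t_3)-\Psi(t_1,t_2+\eta,t_3)+\Psi(t_1,t_2,t_3) \tag{3.14}$$
over independent copies $t_1,t_2,t_3$ of $t$.

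If the $t_i$ are pairwise more than $\varrho$ apart, adding $\eta$ does not change the order of the boundaries. The exponents are then affine in $\eta$. Since $\int\eta f=0$, the four terms have the same value and (3.14) vanishes. The remaining triples have probability at most $6\kappa_j\varrho$. For them, the exponents are at most $2$ and differ by at most $C\kappa_j\varrho$. This proves (3.13).

Take $\gamma=c\,a(\sum_j\kappa_j^2)^{-1/2}$ with $c$ small, and choose the positions independently. Since $1+\chi^2$ is multiplicative, the two product mixtures over any finite $\mathcal J$ have total variation distance at most $1/2$. By equivariance, $a^{\mathrm T}\xi^\gamma$ has quadratic risk $a^{\mathrm T}\Gamma_{\mathcal J}a$ under each mixture. The two losses sum to at least $|\gamma|^2/2$ at every sample point. Hence $2a^{\mathrm T}\Gamma_{\mathcal J}a\ge|\gamma|^2/4$, and (3.12) follows.

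Now let the error be independent and $\chi^2$-regular, and suppose $\sum d_j^4<\infty$. Then $\chi_j^2\le Cd_j^2$ for all but finitely many $j$. For the exceptional $j$, fix $\tau_j=0$. Each of them adds at most $C|\gamma|$ to the total variation distance, since the two processes can be coupled to agree unless a point falls between the boundaries. The preceding argument, with $\gamma$ a small fixed multiple of $a$, gives $a^{\mathrm T}\Gamma a>0$.

Finally, choose $t\ne0$ at which the characteristic function $\varphi$ of $\log\varepsilon$ is nonzero. Then
$$|\varphi(t)|\,|e^{itd_j}-1|\le\|Q_j^+-Q_j^-\|_1\le2\sqrt2H_j .$$
So $H_j\ge c|d_j|$ for small $d_j$. If $\sum d_j^4=\infty$, then (3.12) gives $\Gamma=0$. ∎

**Remark 3.3** The fourth power is due to the unknown jump positions. If $\tau=0$ were known, (3.3) would make distinct values of $\gamma$ perfectly distinguishable in the limit experiment as soon as $\sum d_j^2=\infty$.

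We close with the link estimator. Under (C3), order the jumps as $u_1<\dots<u_s$, and put $u_0=-\infty$ and $u_{s+1}=\infty$. By (C1), the density $f_U$ of $U$ is continuous and positive in the interior of $\mathbb U$. We add one condition.

(C4) On $[u_j,u_{j+1})\cap\mathbb U$, the link agrees with some $g_j\in C^2(\mathbb R)$. We have $E(\varepsilon-\varepsilon^{-1}|U)=0$. The functions $F(u)=E(\varepsilon+\varepsilon^{-1}|U=u)$ and $\sigma_*^2(u)=E\{(\varepsilon-\varepsilon^{-1})^2|U=u\}$ are continuous, and the conditional laws of $(\varepsilon+\varepsilon^{-1})^2$ are uniformly integrable. The kernel is a symmetric Lipschitz density supported in $[-1,1]$. Also, $nh\to\infty$ and $nh^5=O(1)$.

**Theorem 3.4** *Assume* (C1)–(C4) *and use the default tuning. Let $v_n\in[u_j,u_{j+1})$ tend to an interior point $u$ of $\mathbb U$, with $n\min_l|v_n-u_l|\to\infty$. Suppose that $\{t\in[-1,1]:v_n+th\in[u_j,u_{j+1})\}$ tends to an interval $\mathcal I$. Then*
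$$\sqrt{nh}\Big\{\hat g(v_n)-g(v_n)-\frac12h^2g_j''(u)B_{\mathcal I}\Big\}\xrightarrow{d}N\Big(0,\frac{\sigma_*^2(u)V_{\mathcal I}}{F^2(u)f_U(u)}\Big),$$
*where $\mu_l=\int_{\mathcal I}t^lK$, $\nu_l=\int_{\mathcal I}t^lK^2$, and*
$$B_{\mathcal I}=\frac{\mu_2^2-\mu_1\mu_3}{\mu_0\mu_2-\mu_1^2},\qquad V_{\mathcal I}=\frac{\mu_2^2\nu_0-2\mu_1\mu_2\nu_1+\mu_1^2\nu_2}{(\mu_0\mu_2-\mu_1^2)^2}.$$

**Proof** By Theorem 3.1, we may work on the event $|\hat\theta-(\beta_0,u_1,\dots,u_s)|\le M/n$ and let $M\to\infty$ at the end. On this event, $v_n\in[\hat t_j,\hat t_{j+1})$ for large $n$, and $\max_i|\widehat U_i-U_i|\le C/n$.

In (2.1), write $(a_0,ha_1)=(g_j(v_n),hg_j'(v_n))+\zeta^{\mathrm T}/\sqrt{nh}$ and subtract the value at $\zeta=0$. Fix $\zeta$, and put $T_i=(U_i-v_n)/h$ and $E_i=\varepsilon_i+\varepsilon_i^{-1}$. Each summand is bounded by $CE_i/\sqrt{nh}$ and is Lipschitz in $(\widehat U_i-v_n)/h$ with a constant of the same order. Replacing $\hat\theta$ by the true parameter therefore changes the criterion by at most
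$$\frac C{\sqrt{nh}}\Big\{\frac1{nh}\sum_{|T_i|\le2}E_i+\sum_{\min_l|U_i-u_l|\le C/n}E_i\Big\}=O_p\big((nh)^{-1/2}\big).$$

Let $K_i=K(T_i)I\{u_j\le U_i<u_{j+1}\}$ and $R_i=g_j(U_i)-g_j(v_n)-hg_j'(v_n)T_i$. Where $K_i\neq0$, we have $R_i=\frac12h^2g_j''(u)T_i^2+o(h^2)$. By Taylor's formula and the law of large numbers, the criterion at the true parameter equals
$$-\zeta^{\mathrm T}\mathcal S_n+\tfrac12F(u)f_U(u)\,\zeta^{\mathrm T}(\mu_{l+l'})_{l,l'=0}^1\,\zeta+o_p(1),$$
where
$$\mathcal S_n=\frac1{\sqrt{nh}}\sum_iK_i\{(\varepsilon_i-\varepsilon_i^{-1})\cosh R_i+E_i\sinh R_i\}(1,T_i)^{\mathrm T}.$$
The $\cosh$ part is centered. By Lindeberg's theorem it tends to $N\{0,\sigma_*^2(u)f_U(u)(\nu_{l+l'})\}$. The $\sinh$ part equals
$$\tfrac12\sqrt{nh^5}\,F(u)f_U(u)g_j''(u)(\mu_2,\mu_3)^{\mathrm T}+o_p(1).$$

By [11, Basic Corollary], if a convex criterion equals $-\zeta^{\mathrm T}\mathcal S_n+\frac12\zeta^{\mathrm T}\Sigma\zeta+o_p(1)$ for each $\zeta$, with $\Sigma$ positive definite and $\mathcal S_n=O_p(1)$, then its minimizer is $\Sigma^{-1}\mathcal S_n+o_p(1)$. The first coordinate gives the result. ∎

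**Remark 3.4** Theorem 3.4 relaxes the requirement $nh^4\to\infty$ of [3] to $nh\to\infty$. Its distance condition is of the smallest order that allows locally uniform consistency. If $n|v_n-u_j|$ is bounded and $d_j\ne0$, moving $u_j$ by $\pm C/n$ puts $v_n$ on either side of the jump. This changes $g(v_n)$ by $d_j+o(1)$, while the sample stays unchanged with probability bounded away from zero.

## 4 Examples

**Example 4.1** The simulation models of [3] have uniform covariates on a box, one or two jumps, and independent errors. Theorems 3.1 and 3.2(ii) apply to all of them. In their first model with log-uniform errors, the jump has size $2$ and the logarithmic noise has range $0.6$. So $Q_1^+$ and $Q_1^-$ are mutually singular. Then $Z$ is the indicator of the cell containing the origin in a Poisson hyperplane tessellation, and $\xi$ is the centroid of that cell.

**Example 4.2** Let $\log\varepsilon\sim N(0,\sigma^2)$ be independent of $X$. Then
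$$H_j^2=1-e^{-d_j^2/(8\sigma^2)},\qquad\chi_j^2=e^{d_j^2/\sigma^2}-1 .$$
In the setting of Theorem 3.3, if all $|d_j|\le\sigma$, every eigenvalue of $\Gamma$ on $\beta_0^\perp$ is of order $\sigma^4/\sum_jd_j^4$.

For an instance with infinitely many jumps, take $g=\sum_jj^{-r}I_{[a_j,b_j)}$ with $r>0$. Let the intervals have disjoint closures in the interior of $\mathbb U$ and shrink monotonically to an interior point. Then $\Gamma\ne0$ exactly when $r>1/4$.

**Example 4.3** Take the Epanechnikov kernel and a point half a bandwidth from a jump. The one-sided fit in [3, Theorem 3.3] has variance factor $4.50$ and bias factor $-0.12$. In Theorem 3.4, $\mathcal I=[-1/2,1]$ or its reflection, which gives $V_{\mathcal I}\approx0.90$ and $B_{\mathcal I}\approx0.11$.

## 5 Discussion

Under (C1), a jump in the link raises the attainable rate for the index from $\sqrt n$ to $n$. For independent errors, the matrix (3.5) gives the exact local minimax risk at every càdlàg link with an interior jump, and Theorem 3.3 shows how the jumps combine.

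One tuning sequence is proved to attain this risk only for finitely many jumps and Hölder pieces. For general càdlàg links, the risk is approached arbitrarily closely through $\lambda$ and $J$. The tuning was chosen for the proofs, and we report no simulations or data analysis. In particular, Step 1 smooths in $p$ dimensions and may need large samples. Discrete covariates, growing dimension, and links whose largest jump shrinks with $n$ are not covered.
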